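# A Short Proof of the Optimal Rate for Estimating a Function From Noiseless Observations at Random Points

Claude

*Autonomous unpublished manuscript*

**Abstract**

Bauer, Devroye, Kohler, Krzyżak and Walk showed that a spline which fits the values of a $(p,C)$-smooth function at $n$ random points within a suitable tolerance has supremum norm error $O_{\mathbf P}((\log n/n)^{p/d})$, and that this rate is minimax optimal. We give short, self-contained proofs of both theorems, for the same estimate and for all $p$ and $d$. For the upper bound, we compare the maximum of a spline with its value at one nearby sample point, and we derive the existence of the estimate directly from the recursion that defines B-splines. The lower bound needs only a first moment.

*Keywords:* noiseless regression, minimax rate, tensor product spline, norming set, coupon collector's problem

## 1. INTRODUCTION

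### 1.1 Approximation From Scattered Data

A function of smoothness $p$ on $[0,1]^d$ can be recovered from its values on a finite set with an error of order $h^p$, where $h$ is the largest distance from a point of the cube to that set (cf. Wendland (2005)). For $n$ evenly spread points, $h$ is of order $n^{-1/d}$. Independent uniform points leave larger holes, and for them $h$ is of order $(\log n/n)^{1/d}$. They also form clusters, so error bounds that assume well separated points do not apply directly.

### 1.2 The Problem Studied in this Paper

Let $X,X_1,X_2,\dots$ be independent and identically distributed in $\mathbb R^d$. Suppose that for some $c_1>0$ the closed balls $S_r(x)$ with center $x$ and radius $r$ satisfy

$$\mathbf P\{X\in S_r(x)\}\ge c_1 r^d\qquad (x\in[0,1]^d,\ 0<r\le 1).\tag{1}$$

We observe $(X_i,m(X_i))$ for $i=1,\dots,n$, where $m$ is an unknown $(p,C)$-smooth function. Bauer et al. (2016) proposed to estimate $m$ by any spline on a suitable grid that is close to all observed values. They proved that this estimate attains the rate $(\log n/n)^{p/d}$ in the supremum norm on $[0,1]^d$ (their Theorem 1), and that no estimate does better (their Theorem 2). Our aim is to simplify the proofs.

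### 1.3 Main Results

We prove both theorems in a slightly stronger form. With probability $1-O(n^{-2})$, the error of the spline estimate is at most five times its tolerance, simultaneously for all $(p,C)$-smooth functions. The lower bound holds with probability at least $1/3$ for every $n\ge2$.

The proofs use calculus, the boundedness of linear maps in finite dimension, the union bound and Markov's inequality for nonnegative random variables. They rely on no theorem about splines, interpolation or occupancy problems.

### 1.4 Discussion of Related Results

Bauer et al. (2016) prove the upper bound by controlling each B-spline coefficient. In every cell of the grid they set up an interpolation problem, whose solvability follows from a theorem on generic interpolation sites and the local linear independence of B-splines. They move the sites to sample points, using two covering lemmas and the continuity of the determinant, and then apply Cramer's rule. The existence of the estimate comes from an approximation theorem in Kohler (2014). Their lower bound uses inclusion–exclusion and the asymptotic evaluation of an alternating sum. A similar determinant argument is still used by Li et al. (2026, Appendix B).

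Later proofs of the rate concern other estimates, on Sobolev classes. Hinrichs et al. (2019, Theorem 11) thin the sample and quote a recovery theorem for evenly spread points. Krieg and Sonnleitner (2020) and Krieg et al. (2021) quote Wendland's theorem on moving least squares. The proof of that theorem starts from a norming inequality under a cone condition and continues, by duality, to stable weights that reproduce polynomials. For lower bounds, Hinrichs et al. (2019) and Krieg et al. (2021) appeal to the coupon collector's problem, the former through the mean and variance of the waiting time.

The proof below needs only the first of Wendland's steps, and only on a cube, where it is an application of the mean value theorem. It uses no interpolation, thinning or duality, and it never bounds a spline coefficient. In the lower bound, one expectation replaces both the alternating sum and the variance.

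The underlying ideas are classical. Our contribution is to reduce the two theorems to elementary forms of them.

- Lemma 1 is the norming set argument of Jetter et al. (1999) and Wendland (2001); see Hangelbroek et al. (2024) for a recent account. Davydov et al. (2014) give related error bounds for least squares spline fits to dense data.
- Lemma 2 is a standard approximation bound (cf. de Boor and Fix (1973)). We use a truncated Neumann series for the operator of Schoenberg (1946), following Chui and Diamond (1987); see also de Boor (1987) and the "twicing" of Tukey (1977). The known moment identity behind it is obtained here by the index shift familiar from proofs of Marsden's identity.
- The bumps with random signs in Theorem 2 are those of Bauer et al. (2016), a technique that goes back to Bakhvalov. The harmonic scores that we use to find an empty cell are a potential function argument of the kind used in drift analysis (cf. Kötzing (2024)).

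### 1.5 Notation

For $x=(x^{(1)},\dots,x^{(d)})$, we write $\|x\|$ for the Euclidean norm and $\|x\|_1=\sum_i|x^{(i)}|$. We put $\|f\|_{\infty,A}=\sup_{x\in A}|f(x)|$ and abbreviate $\|f\|_{\infty,[0,1]^d}$ to $\|f\|_\infty$.

Throughout, $n\ge2$, $C>0$ and $p=k+s$ with $k\in\mathbb N_0$ and $s\in(0,1]$. The class $\mathcal F^{(p,C)}$ of $(p,C)$-smooth functions consists of all $k$ times continuously differentiable $m:\mathbb R^d\to\mathbb R$ whose partial derivatives of order $k$ satisfy

$$|\partial^\alpha m(x)-\partial^\alpha m(z)|\le C\|x-z\|^s\qquad(x,z\in\mathbb R^d).$$

The space of polynomials of degree at most $M$ in each of $d$ variables is $\Pi_M$. For $K\in\mathbb N$, the *$K$-cells* are the closed cubes $(\mathbf j+[0,1]^d)/K$ with $\mathbf j\in\{0,\dots,K-1\}^d$.

### 1.6 Outline

Section 2 recalls the estimate, Section 3 states the theorems, and Section 4 proves them.

## 2. DEFINITION OF THE ESTIMATE

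### 2.1 The Main Idea

The estimate is any spline that stays within $\delta_n$ of the observations. Two such splines differ by at most $2\delta_n$ at the sample points. On a sufficiently small fraction of a cell, their difference cannot drop from its maximum to less than half of it. So if the sample is dense enough, they differ by at most $4\delta_n$ everywhere. It then remains to exhibit one spline that is within $\delta_n$ of $m$ on the whole cube.

### 2.2 The Spline Estimate

Fix $M\in\mathbb N$ with $M\ge k$.

**Definition 1.** *Let $b_0$ be the indicator function of $[0,1)$, let*

$$b_l(t)=\frac tl\,b_{l-1}(t)+\frac{l+1-t}{l}\,b_{l-1}(t-1)\qquad(l\ge1),\tag{2}$$

*and put $B(x)=b_M(x^{(1)})\cdots b_M(x^{(d)})$. For $K\in\mathbb N$, let $\mathcal S_K$ be the space of functions on $[0,1]^d$ spanned by*

$$x\mapsto B(Kx-\mathbf j),\qquad \mathbf j\in\{-M,\dots,K-1\}^d.$$

These functions are the tensor product B-splines $B_{\mathbf j,M}$ of Bauer et al. (2016), since their recursion for the knots $j/K$ becomes (2) under the substitution $t=Kx-j$.

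Induction from the hat function $b_1$ shows that $b_M$ is continuous, nonnegative, zero outside $(0,M+1)$, and a polynomial of degree at most $M$ between consecutive integers. Hence every $f\in\mathcal S_K$ agrees on each $K$-cell with an element of $\Pi_M$. Moreover, $B(Kx-\mathbf j)$ vanishes on $[0,1]^d$ for all $\mathbf j\in\mathbb Z^d$ not listed in Definition 1.

For constants $c_2,c_3>0$, set

$$K_n=\left\lceil c_2\left(\frac n{\log n}\right)^{1/d}\right\rceil,\qquad \delta_n=c_3\left(\frac{\log n}n\right)^{p/d}.$$

The estimate $m_n$ is any solution of

$$m_n\in\mathcal S_{K_n},\qquad |m_n(X_i)-m(X_i)|\le\delta_n\quad\text{for all } i\le n\text{ with }X_i\in[0,1]^d.\tag{3}$$

Sample points outside the cube play no role, because $m_n$ is defined only on the cube.

## 3. MAIN RESULTS

The first theorem gives the existence of the estimate and its rate.

**Theorem 1.** *Assume (1). Let $c_2>0$ be sufficiently small, depending on $c_1,d,M$, and let $c_3$ be sufficiently large, depending on $c_2,d,M,p,C$. Then (3) has a solution for every sample and every $m\in\mathcal F^{(p,C)}$. For all sufficiently large $n$, with probability at least $1-c_1/n^2$, the bound*

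$$\|m_n-m\|_{\infty,[0,1]^d}\le5\delta_n$$

*holds for all $m\in\mathcal F^{(p,C)}$ and all corresponding solutions $m_n$ of (3). In particular,*

$$\|m_n-m\|_{\infty,[0,1]^d}=O_{\mathbf P}\left(\left(\frac{\log n}{n}\right)^{p/d}\right).$$

**Remark 1.** The exceptional event does not depend on $m$, so Theorem 1 includes the uniform statement in Remark 1 of Bauer et al. (2016). By the Borel–Cantelli lemma, the bound also holds almost surely for all but finitely many $n$.

The second theorem shows that the rate cannot be improved.

**Theorem 2.** *Let $X$ be uniformly distributed on $[0,1]^d$. There is a constant $c_4>0$, depending only on $d,p,C$, such that for every $n\ge2$*

$$\inf_{m_n}\ \sup_{m\in\mathcal F^{(p,C)}}\mathbf P\left\{\|m_n-m\|_{\infty,[0,1]^d}\ge c_4\left(\frac{\log n}n\right)^{p/d}\right\}\ge\frac13,$$

*where the infimum is over all estimates based on $(X_i,m(X_i))$, $i=1,\dots,n$.*

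## 4. PROOFS

### 4.1 Proof of Theorem 1

We use two deterministic lemmas.

**Lemma 1.** *There is an $L\in\mathbb N$, depending only on $d$ and $M$, with the following property. If $K\in\mathbb N$ and $Y\subseteq[0,1]^d$ meets every $LK$-cell, then*

$$\|f\|_\infty\le2\|f\|_{\infty,Y}\qquad(f\in\mathcal S_K).$$

**Proof.** Partial differentiation is a linear map on the finite-dimensional normed space $(\Pi_M,\|\cdot\|_\infty)$. So we can choose $L\in\mathbb N$ with

$$\sum_{i=1}^d\|\partial_iq\|_\infty\le\frac L2\,\|q\|_\infty\qquad(q\in\Pi_M).\tag{4}$$

Let $|f|$ attain its maximum at $x$, and take $y\in Y$ in an $LK$-cell containing $x$. This cell lies in a $K$-cell $A$, on which $f$ agrees with some $q\in\Pi_M$. Rescaling (4) to $A$ gives $\sum_i\|\partial_iq\|_{\infty,A}\le LK|f(x)|/2$. The coordinates of $x$ and $y$ differ by at most $1/(LK)$, so the mean value theorem yields $|f(x)-f(y)|\le|f(x)|/2$. Thus $|f(x)|\le2|f(y)|$. $\square$

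The next lemma is the step for which Bauer et al. (2016) cite Kohler (2014).

**Lemma 2.** *For all $K\in\mathbb N$ and $m\in\mathcal F^{(p,C)}$ there is an $\bar m\in\mathcal S_K$ with*

$$\|\bar m-m\|_\infty\le c_5K^{-p},\qquad\text{where } c_5=2^{k+1}C\,\big(d(k+1)(M+1)\big)^p.$$

**Proof.** *In the first step* we show that, for $q\in\Pi_M$,

$$\sum_{u\in z+\mathbb Z^d}q(u)B(u)\quad\text{does not depend on }z\in\mathbb R^d,\text{ and equals }1\text{ if }q=1.\tag{5}$$

The sum is linear in $q$ and factorizes for monomials, so we may take $d=1$. By (2) and a shift of the summation index,

$$\sum_{u\in z+\mathbb Z}q(u)b_l(u)=\sum_{u\in z+\mathbb Z}\tilde q(u)b_{l-1}(u),\qquad \tilde q(u)=q(u+1)-\frac ul\big(q(u+1)-q(u)\big).$$

If $q$ has degree at most $l$, then the terms in $u^l$ cancel and $\tilde q$ has degree at most $l-1$. If $q=1$, then $\tilde q=1$. Applying this for $l=M,\dots,1$ leaves a constant, independent of $z$, times $\sum_{u\in z+\mathbb Z}b_0(u)=1$. This proves (5).

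*In the second step* we construct $\bar m$. For $f:\mathbb R^d\to\mathbb R$ and $x\in\mathbb R^d$, put

$$Tf(x)=\sum_{\mathbf j\in\mathbb Z^d}f(\mathbf j/K)\,B(Kx-\mathbf j)=\sum_{u\in Kx+\mathbb Z^d}f(x-u/K)\,B(u),\tag{6}$$

and let $Rf=f-Tf$. The linear operator $R$ has two properties.

(a) *$R^{k+1}$ annihilates polynomials of total degree at most $k$.* Let $f$ be such a polynomial and fix $x$. Since $k\le M$, we can apply (5) to $q(u)=f(x-u/K)$ and replace $Kx+\mathbb Z^d$ by $\mathbb Z^d$ in (6). Hence

$$Rf(x)=\sum_{u\in\mathbb Z^d}\big(f(x)-f(x-u/K)\big)B(u).$$

So $Rf$ is a polynomial of smaller total degree than $f$, and $Rf=0$ if $f$ is constant.

(b) *For every $f$, $|Rf(x)|\le2\sup\{|f(y)|:\|y-x\|_1\le d(M+1)/K\}$.* This holds because the weights $B(u)$ in (6) are nonnegative, sum to one, and vanish outside $[0,M+1]^d$.

Now define

$$\bar m=T(m+Rm+\dots+R^km)=m-R^{k+1}m.$$

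By the first expression, the restriction of $\bar m$ to the cube belongs to $\mathcal S_K$. Fix $x$, and let $\pi$ be the Taylor polynomial of $m$ of order $k$ at $x$. For every $y$, Taylor's formula gives a point $\xi$ on the segment from $x$ to $y$ with

$$|m(y)-\pi(y)|=\Big|\sum_{|\alpha|=k}\frac{(y-x)^\alpha}{\alpha!}\big(\partial^\alpha m(\xi)-\partial^\alpha m(x)\big)\Big|\le C\|y-x\|_1^p.$$

Using (a), and then (b) $k+1$ times, we obtain

$$|m(x)-\bar m(x)|=|R^{k+1}(m-\pi)(x)|\le2^{k+1}C\left(\frac{d(k+1)(M+1)}K\right)^p.\qquad\square$$

**Proof of Theorem 1.** Let $c_2\le(c_1/3)^{1/d}/(4L)$ and $c_3\ge c_5c_2^{-p}$. Lemma 2 gives an $\bar m\in\mathcal S_{K_n}$ with $\|\bar m-m\|_\infty\le c_5K_n^{-p}\le\delta_n$. In particular, $\bar m$ solves (3).

Suppose that the sample meets every $LK_n$-cell. Any solution $m_n$ of (3) satisfies $|m_n-\bar m|\le2\delta_n$ at the sample points in the cube. Lemma 1 therefore gives

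$$\|m_n-m\|_\infty\le\|m_n-\bar m\|_\infty+\|\bar m-m\|_\infty\le4\delta_n+\delta_n.$$

It remains to bound the probability that some $LK_n$-cell is missed. For large $n$ we have $K_n\le2c_2(n/\log n)^{1/d}$, and hence $(2LK_n)^d\le c_1n/(3\log n)$. Each $LK_n$-cell contains a ball of radius $1/(2LK_n)$, so by (1) it has probability at least $3\log n/n$. By the union bound, the probability of missing some cell is at most

$$(LK_n)^d\,e^{-3\log n}\le c_1n\cdot n^{-3}=\frac{c_1}{n^2}.\qquad\square$$

### 4.2 Proof of Theorem 2

Set $K=\lceil(6n/\log n)^{1/d}\rceil$ and $N=K^d$. Then $N\ge6n/\log n\ge\sqrt n$, so $N\log N\ge3n$. Call a $K$-cell *empty* if its interior contains no sample point.

*In the first step* we show that some cell is empty with probability at least $2/3$. Reveal the points one at a time. If $z\ge1$ cells are still empty and the next point falls into the interior of one of them, give that point the score $1/z$. In all other cases give it the score $0$.

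Given the earlier points, the expected score of a point is $(z/N)(1/z)=1/N$, or $0$ if no cell is empty. So the total score has expectation at most $n/N$. If no cell remains empty, the total score is $\frac1N+\frac1{N-1}+\dots+1\ge\log N$. By Markov's inequality,

$$\mathbf P\{\text{no cell is empty}\}\le\frac n{N\log N}\le\frac13.\tag{7}$$

*In the second step* we hide a sign in each cell. Fix an infinitely differentiable $g\ne0$ with support in $(0,1)^d$. After multiplying $g$ by a small constant, we may assume that $|\partial^\alpha g|\le C/2$ and $\|\nabla\partial^\alpha g\|\le C$ for all $|\alpha|=k$. For signs $\sigma_{\mathbf j}\in\{-1,1\}$, $\mathbf j\in\{0,\dots,K-1\}^d$, put

$$g_\sigma(x)=\sum_{\mathbf j}\sigma_{\mathbf j}\,g(x-\mathbf j),\qquad m^{(\sigma)}(x)=K^{-p}g_\sigma(Kx).$$

The summands have disjoint supports, so $g_\sigma$ obeys the same derivative bounds as $g$. For $|\alpha|=k$ this gives

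$$|\partial^\alpha g_\sigma(x)-\partial^\alpha g_\sigma(y)|\le C\min\{1,\|x-y\|\}\le C\|x-y\|^s.$$

The rescaling multiplies the Hölder constant by $K^{-p+k+s}=1$, so $m^{(\sigma)}\in\mathcal F^{(p,C)}$.

Now fix an estimate, and write $m_n^{(\sigma)}$ for its output when $m=m^{(\sigma)}$. Put $a=\|g\|_\infty K^{-p}$. For a sample that leaves some cell empty, choose one such cell and pair the sign vectors that differ only there. The two functions in a pair produce the same data and are at distance $2a$. So the estimate has error at least $a$ for at least one function in each pair, that is, for at least half of all $\sigma$. Taking expectations and using (7), we get

$$2^{-N}\sum_\sigma\mathbf P\big\{\|m_n^{(\sigma)}-m^{(\sigma)}\|_\infty\ge a\big\}\ge\frac12\,\mathbf P\{\text{some cell is empty}\}\ge\frac13.$$

Hence one of the probabilities in the sum is at least $1/3$. Since $K\le12(n/\log n)^{1/d}$, the theorem follows with $c_4=12^{-p}\|g\|_\infty$. $\square$
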